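# LARGE AFFINELY INDEPENDENT FAMILIES AND THE CONSTANT IN THE SAME-TYPE LEMMA

Claude

*Autonomous unpublished manuscript*

*Abstract.* Consider $n$ disjoint finite sets in $\mathbb R^d$ whose union is in general position. Let $c(n,d)$ be the largest fraction of each set that can always be retained so that no hyperplane meets $d+1$ of the convex hulls of the retained subsets. We prove that, for all $n>d\geqslant1$, the number $c(n,d)$ equals $\binom{n-1}{d}^{-d}$ up to a factor $(d+1)^{O(d)}$. In particular, $c(n,d)=\Theta(n^{-d^2})$ for fixed $d$. The main tool is a partition theorem for signs of multilinear forms, with constants polynomial in both the dimension and the number of arguments.

*Keywords*: affinely independent family, vague matrix, same-type lemma, regularity lemma, multilinear form.

*MSC 2020*: 52C10, 52C35, 52A35, 15A15

## 1. Introduction

Three places marked on a map with a thick pen still determine a left or a right turn, provided no line meets all three marks. The corresponding condition on $d+1$ sets in $\mathbb R^d$ is affine independence. Nedoma [12] showed that for connected compact sets this condition, or regularity of the associated vague matrix, guarantees existence and uniqueness of prescribed supporting halfspaces. Given sets need not satisfy it. We ask how much of them has to be discarded until they do.

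The same-type lemma of Bárány and Valtr [3] says that a positive fraction $c(n,d)$ of each of $n$ finite sets in general position can be retained so that any $d+1$ of the convex hulls are affinely independent. Fox, Pach and Suk [7] proved $c(n,d)\geqslant 2^{-O(d^3n\log n)}$. The best bounds known to us are those of Bukh and Vasileuski [4], valid for $d\geqslant2$:

$$d^{-50d^3}\,n^{-d^2}\leqslant c(n,d)\leqslant d^d\,n^{-d}.$$

We improve both bounds and determine $c(n,d)$ up to a factor $(d+1)^{O(d)}$, for all $n>d$. This gives the exponent of $n$ in every dimension. It also gives the order of $\ln c(n,d)$ throughout the range of the parameters. For example, $c(d+2,d)=d^{-\Theta(d)}$ and $c(2d,d)=2^{-\Theta(d^2)}$.

The upper bound comes from an elementary example, in which we count the cells cut out by the hyperplanes spanned by $n-1$ points. For fixed $d$, this count is familiar from the enumeration of order types [8].

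For the lower bound we follow [4] in first partitioning the sets and then applying the local lemma. Partitions into $O(\varepsilon^{-d})$ parts, on most products of which a semialgebraic relation is constant, are known (Tidor and Yu [16]; see also Rubin [14]). The implied factor depends on $d$ and on the arity $k$ of the relation. Our main step is to show that $(\mathrm{poly}(k,d)/\varepsilon)^d$ parts suffice for the sign of a $k$-linear form. The difficulty is that a product of $k$ simplices has exponentially many vertices, and the sign may change at any of them.

## 2. Problem of independent subsets (IS)

Throughout, $d\geqslant1$ and $m=d+1$. We identify $p\in\mathbb R^d$ with $(p,1)\in\mathbb R^m$. Linear forms on $\mathbb R^m$ are then affine functions on $\mathbb R^d$. The following terms are taken from [12].

**Definition 1.** A square *vague matrix* ($V$-matrix) with compact columns $\mathcal A^1,\dots,\mathcal A^m\subset\mathbb R^m$ is the set of all matrices $(a^1,\dots,a^m)$ with $a^j\in\mathcal A^j$. It is *regular* if all these matrices are nonsingular. A family of $m$ compact sets in $\mathbb R^d$ is *affinely independent* if the corresponding $V$-matrix is regular.

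**Definition 2.** Nonempty finite sets $Y_1,\dots,Y_n\subset\mathbb R^d$ have the *same-type property* if any $m$ of their convex hulls are affinely independent.

The determinant is multilinear and convex sets are connected. Hence the hulls of $Y_1,\dots,Y_m$ are affinely independent if and only if the determinant has a constant nonzero sign on $Y_1\times\dots\times Y_m$.

Problem IS. Let $X_1,\dots,X_n\subset\mathbb R^d$, $n>d$, be disjoint nonempty finite sets. Assume that their union is in general position, i.e., each of its subsets with at most $m$ points is affinely independent. Find $Y_i\subset X_i$ with the same-type property such that $\min_i|Y_i|/|X_i|$ is maximal.

Let $c(n,d)$ be the infimum of this maximum over all such families, and put

$$B=\binom{n-1}{d}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n>d\geqslant1$,*

$$(2m)^{-24d}\,B^{-d}\;\leqslant\;c(n,d)\;\leqslant\;m^{Cd}\,B^{-d}.$$

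*If $n\geqslant 2d+C$, then $c(n,d)\leqslant 2\,d!\,B^{-d}$.*

**Corollary 1.** (i) *For fixed $d$, $c(n,d)=\Theta(n^{-d^2})$.*

(ii) *As $n-d\to\infty$, we have $\ln(1/c(n,d))=(1+o(1))\,d\ln B$, uniformly in $d$.*

(iii) *For all $n>d\geqslant 1$, the ratio of $\ln(1/c(n,d))$ to $d\ln\binom nd$ lies between two positive absolute constants.*

The lower bound is proved in Section 4. The upper bounds and the corollary are proved in Section 5.

## 3. Partitions for multilinear forms

A *weighted set* $(X,\mu)$ is a finite set $X\subset\mathbb R^d$ with positive weights summing to one. A function is *mixed* on a set if it takes both a positive and a negative value there.

**Theorem 2.** *Let $K\geqslant1$ be an integer and $0<\varepsilon\leqslant1$. To every weighted set one can assign a random partition into at most*

$$N=\bigl(10^5K^{11}m^{12}/\varepsilon\bigr)^d$$

*parts so that the following holds. Given weighted sets $(X_j,\mu_j)$, $j=1,\dots,k$, where $k\leqslant K$, draw their partitions and points $x_j\sim\mu_j$, all independently. Let $Y_j$ be the part containing $x_j$. Then any given $k$-linear form on $(\mathbb R^m)^k$ is mixed on $Y_1\times\dots\times Y_k$ with probability at most $\varepsilon$.*

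The partition has two levels. On the first, the points are enclosed in simplices that a given hyperplane rarely crosses. On the second, each simplex is cut according to the ratios of barycentric coordinates.

**Definition 3.** A *frame* of a point $x$ is an $m$-tuple $(v_1,\dots,v_m)$ of points of $\mathbb R^d$, not necessarily distinct, such that $x=\sum_a y(a)v_a$ for some *coordinates* $y(a)>0$ with sum one. A linear form *crosses* the frame if it is mixed on $\{v_1,\dots,v_m\}$.

The next lemma is a randomized variant of Matoušek's partition theorem [10], built on the bottom-vertex triangulation (see Clarkson [5]). We prove it because we need the dependence on $d$.

**Lemma 1.** *Let $(X,\mu)$ be a weighted set and $t\geqslant m$ an integer. There is a random assignment of frames and coordinates to the points of $X$, with finitely many outcomes, such that*

(i) *each outcome uses at most $(8t)^d$ different frames;*

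(ii) *if $x\sim\mu$ is independent of the assignment, then any given linear form crosses the frame of $x$ with probability at most $m^3/t$.*

Proof. Fix a $d$-simplex $\Delta\supset X$, and let $R$ be a finite sequence of nonconstant affine functions. For $z\in\Delta$, let $\Delta(z)$ be the smallest face of $\Delta$ containing $z$. Let $C_g(z)$ be the hyperplane $g=0$ if $g(z)=0$. Otherwise let it be the closed halfspace that is bounded by this hyperplane and contains $z$. Put

$$F_R(z)=\Delta(z)\cap\bigcap_{g\in R}C_g(z).$$

This is a closed face of the arrangement formed by $R$ and the facet hyperplanes of $\Delta$. It contains $z$ in its relative interior. The frame of $x$ is produced as follows.

Algorithm FR

1. Set $z_1:=x$ and $i:=1$.
2. Let $v_i$ be the lexicographically smallest point of $F_R(z_i)$. If $v_i=z_i$, stop.
3. Let $z_{i+1}$ be the last point of $F_R(z_i)$ on the ray from $v_i$ through $z_i$. Increase $i$ and return to step 2.

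In step 3, $z_i$ lies strictly between $v_i$ and $z_{i+1}$, and $F_R(z_{i+1})$ is a proper face of $F_R(z_i)$. Thus at most $m$ points $v_i$ are produced, and $x$ is their convex combination with positive coefficients. We obtain a frame by repeating the last point and splitting its coefficient equally. The frame lies in $F_R(x)$, so no member of $R$ crosses it.

*The number of frames.* Let $R$ have $t$ terms, so that the arrangement has at most $2t$ hyperplanes. A frame is determined by a chain of faces ending in a vertex. Each such chain extends to a complete flag, and a complete flag contains $2^d$ such chains. The affine hulls of the faces in a complete flag are determined by a sequence of $d$ hyperplanes. Given these hulls, each face can be followed by at most two faces of the next dimension. Hence there are at most $2^d(2t)^d2^d$ frames, which proves (i).

*Deleting a term.* Let $R$ have $t+1$ terms, and fix $x$ and a step $i$. Apply Helly's theorem to the sets $C_g(z_i)$ and the convex set of points of $\Delta(z_i)$ lexicographically smaller than $v_i$. It shows that at most $d$ terms of $R$, together with $\Delta(z_i)$, already force the choice of $v_i$. At most one further term forces $z_{i+1}$. Over all steps this marks at most $m^2$ terms. Deleting an unmarked term leaves the whole run unchanged.

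Now draw $R=(g_1,\dots,g_t)$ and $g_{t+1}$ independently from one distribution. If $g_{t+1}$ crosses the frame of $x$ given by $R$, then appending $g_{t+1}$ changes this frame. By symmetry, this has probability at most $m^2/(t+1)$.

*A finite test set.* Let $X^+$ consist of $X$ and the vertices of $\Delta$. For a linear form $h$, consider the cone of all forms $g$ that at each point of $X^+$ either vanish or have the sign of $h$. This is a pointed polyhedral cone containing $h$, and there are only finitely many such cones. Let $\mathcal G$ contain one generator of each of their extreme rays. Each generator is nonzero and vanishes at some point of $X^+$, so it is nonconstant.

By Carathéodory's theorem, $h$ is a nonnegative combination of at most $m$ members of $\mathcal G$ from its cone. Suppose none of them crosses a given frame of $x\in X$. Since the coordinates of $x$ are positive, each of them either vanishes on the frame or has there, weakly, the sign of $h(x)$. Then $h$ does not cross the frame either.

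Finally, consider the finite matrix game with rows $R\in\mathcal G^t$ and columns $g\in\mathcal G$. The payoff is the weight of the points whose frames are crossed by $g$. By the estimate above and the minimax theorem, some distribution of $R$ has expected payoff at most $m^2/t$ against every $g$. This distribution satisfies (ii). □

We now define the partition. Put

$$t=\lceil10K^2m^3/\varepsilon\rceil,\qquad \kappa=m^3/t,\qquad r=1202K^9m^7,$$

and draw an assignment from Lemma 1. Let $X'$ be the set of points with a given frame, and let $\mu'$ be $\mu$ conditioned on $X'$. For $x\in X'$ with coordinates $y$, put

$$\rho_{ab}(x)=\ln y(a)-\ln y(b).$$

For each $a<b$, cut the real line at $r-1$ quantiles of $\rho_{ab}$, so that each remaining open interval has $\mu'$-weight at most $1/r$. These open intervals and the cutting points divide $X'$ into *$ab$-classes*. Two points belong to the same part if they have the same frame and the same $ab$-class for all $a<b$.

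In the variables $\rho_{1m},\dots,\rho_{dm}$, the parts of $X'$ correspond to faces of an arrangement of $T\leqslant\binom m2(r-1)$ hyperplanes in $\mathbb R^d$. Such an arrangement has at most $(2T+1)^d\leqslant(m^2r)^d$ faces, by induction on $T$ and $d$. So there are at most $(8tm^2r)^d\leqslant N$ parts in total.

Let $I_{ab}(x)$ be the smallest closed interval containing the values of $\rho_{ab}$ on the $ab$-class of $x$. Put $I_{ba}=-I_{ab}$ and $I_{aa}=\{0\}$, and let $w_{ab}(x)$ be the length of $I_{ab}(x)$. For any real $\tau$ and any $s,L>0$,

$$\mu'\{x;\ w_{ab}(x)\geqslant s,\ \operatorname{dist}(\tau,I_{ab}(x))\leqslant Ls\}\leqslant\frac{2L+2}{r}.\tag{1}$$

Indeed, at most $2L+2$ disjoint intervals of length at least $s$ meet $[\tau-Ls,\tau+Ls]$, and a class whose interval has positive length has weight at most $1/r$.

The second lemma recovers the coefficients of a polynomial from its typical values. Put $\lambda_i=\cos\frac{(2i+1)\pi}{2k+2}$ for $i=0,\dots,k$.

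**Lemma 2.** *Let $Q$ be a real polynomial in $D$ variables, of degree at most $k$ and of degree at most one in each variable. Let $\zeta$ be uniform in $[-1,1]^D$. Suppose that, with probability at least $1/2$, we have $|Q(\lambda_i\zeta/k)|\leqslant3$ for all $i$. Then*

$$\text{every coefficient of }Q\text{ of degree }l\geqslant1\text{ has absolute value at most }(24k^4)^l.\tag{2}$$

Proof. Take $\zeta$ as in the hypothesis. Expand $q(\lambda)=Q(\lambda\zeta/k)$ in Chebyshev polynomials, $q=\sum_{s=0}^k a_sT_s$. For $s\geqslant1$, discrete orthogonality gives

$$a_s=\frac2{k+1}\sum_iq(\lambda_i)T_s(\lambda_i),$$

so $|a_s|\leqslant6$. The coefficient of $\lambda^l$ in $T_s$ is at most $s^l$ in absolute value. This follows from $|T_s(0)|\leqslant1$, $|T_s'(0)|\leqslant s$ and $T_s^{(l+2)}(0)=(l^2-s^2)T_s^{(l)}(0)$. Hence the homogeneous part $Q_l$ of degree $l$ satisfies $|Q_l(\zeta)|\leqslant6k^{2l+1}$ with probability at least $1/2$.

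Let $\theta$ be a coefficient of $Q_l$, say that of $\xi_1\cdots\xi_l$. Put $f_i=\partial_{i+1}\cdots\partial_lQ_l$, so that $f_0=\theta$ and $f_l=Q_l$. The polynomial $f_i$ is affine in $\xi_i$ with slope $f_{i-1}$. Conditioning on the other variables shows that

$$\Pr\bigl(|f_i(\zeta)|<|f_{i-1}(\zeta)|/(4k)\bigr)\leqslant 1/(4k).$$

Thus $|Q_l(\zeta)|\geqslant|\theta|(4k)^{-l}$ with probability at least $3/4$. Both estimates hold for some $\zeta$, whence $|\theta|\leqslant6k(4k^3)^l\leqslant(24k^4)^l$. □

Consider now the situation of Theorem 2. Let $x_j$ have the frame $(v_{j1},\dots,v_{jm})$ and the coordinates $y_j$. Call a $k$-linear form $\Phi$ *generic* if it is nonzero on every $k$-tuple formed from points of the sets $X_j$ and vertices of their possible frames. There are finitely many such tuples, so generic forms are dense.

Let $\Phi$ be generic. For $\alpha\in\{1,\dots,m\}^k$, put $\varphi_\alpha=\Phi(v_{1\alpha_1},\dots,v_{k\alpha_k})$. Then

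$$\Phi(x_1,\dots,x_k)=\sum_\alpha\varphi_\alpha\prod_jy_j(\alpha_j).\tag{3}$$

For $\xi\in\mathbb R^{km}$, define

$$x_j(\xi)=\sum_ay_j(a)(1+\xi_{ja})v_{ja}\in\mathbb R^m,\qquad Q(\xi)=\frac{\Phi(x_1(\xi),\dots,x_k(\xi))}{\Phi(x_1,\dots,x_k)}.$$

Further, put $\gamma=1/(200k^5m)$, $L=601k^7m^2$ and

$$G_j(a)=\max_{\alpha:\ \alpha_j=a}\ln\Bigl(|\varphi_\alpha|\prod_{l\ne j}y_l(\alpha_l)\Bigr),$$

$$\Sigma_j=\{\gamma\}\cup\{\max(\gamma,w_{ab}(x_l));\ l\ne j,\ a<b\}.$$

Note that $G_j$ and $\Sigma_j$ do not depend on the position of $x_j$ within its frame.

**Definition 4.** An index $j$ is *critical* if there are $a\neq b$ and $s\in\Sigma_j$ such that

$$w_{ab}(x_j)\geqslant s,\qquad\operatorname{dist}\bigl(G_j(b)-G_j(a),\,I_{ab}(x_j)\bigr)\leqslant Ls.$$

This condition is symmetric in $a$ and $b$. The use of a threshold determined by the other arguments is borrowed from the isolation lemma [11].

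**Lemma 3.** *If $\Phi$ is generic, $Q$ satisfies* (2) *and no index is critical, then $\Phi$ is not mixed on $Y_1\times\dots\times Y_k$.*

Proof. Let the term of (3) with the largest absolute value have index $\beta$ and absolute value $M$. The terms of (3), divided by $\Phi(x_1,\dots,x_k)$, are coefficients of $Q$ of degree $k$. Therefore

$$M\leqslant(24k^4)^k\,|\Phi(x_1,\dots,x_k)|.\tag{4}$$

Take any $x_j'\in Y_j$ and put $u_{ja}=\rho_{a\beta_j}(x'_j)-\rho_{a\beta_j}(x_j)$. Then $|u_{ja}|\leqslant w_{a\beta_j}(x_j)$, and the coordinates of $x_j'$ are proportional to $y_j(a)e^{u_{ja}}$. Thus $\Phi(x'_1,\dots,x'_k)$ is a positive multiple of

$$S(u)=\sum_\alpha\varphi_\alpha\prod_jy_j(\alpha_j)\,e^{u_{j\alpha_j}}.$$

Call a pair $(j,a)$ *wide* if $w_{a\beta_j}(x_j)>\gamma$. Obtain $\bar u$ from $u$ by replacing the entries at wide pairs with zero. The numbers $\xi_{ja}=e^{\bar u_{ja}}-1$ satisfy $|\xi_{ja}|\leqslant2\gamma$. We have $Q(0)=1$, and $Q$ has at most $(km)^l$ monomials of degree $l$. So (2) gives

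$$\frac{S(\bar u)}{\Phi(x_1,\dots,x_k)}=Q(\xi)\geqslant1-\sum_{l\geqslant1}(48k^5m\gamma)^l\geqslant\frac23.\tag{5}$$

The sums $S(u)$ and $S(\bar u)$ differ only in terms $\alpha$ for which some pair $(j,\alpha_j)$ is wide. Fix such a term. Choose $j$ maximizing $w_{\alpha_j\beta_j}(x_j)$, and put

$$a=\alpha_j,\qquad b=\beta_j,\qquad\tau=G_j(b)-G_j(a).$$

Let $s$ be the largest of $\gamma$ and the numbers $w_{\alpha_l\beta_l}(x_l)$, $l\ne j$. Then $s\in\Sigma_j$ and $w_{ab}(x_j)\geqslant s$. By the choice of $\beta$,

$$G_j(a)+\ln y_j(a)\leqslant G_j(b)+\ln y_j(b)=\ln M,$$

so $\rho_{ab}(x_j)\leqslant\tau$. Since $j$ is not critical, the whole interval $I_{ab}(x_j)$ lies below $\tau-Ls$. The logarithm of the absolute value of our term in $S(u)$ is therefore at most

$$\begin{aligned}G_j(a)+\ln y_j(a)+u_{ja}+(k-1)s&=\ln M-\tau+\rho_{ab}(x_j')+(k-1)s\\&\leqslant\ln M-(L-k)\gamma\\&\leqslant\ln M-3k^2m.\end{aligned}$$

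The same estimate holds for the term in $S(\bar u)$, with $x_j$ in place of $x'_j$. There are at most $m^k$ terms, so by (4),

$$\frac{|S(u)-S(\bar u)|}{|\Phi(x_1,\dots,x_k)|}\leqslant2(24k^4m)^ke^{-3k^2m}\leqslant\frac13.$$

Here we used $\ln(144k^4m)\leqslant4k+m\leqslant3km$. Together with (5), this shows that $S(u)$ has the sign of $\Phi(x_1,\dots,x_k)$. □

Proof of Theorem 2. Let $\pi_k$ be the supremum of the probability in question, over all weighted sets and all $k$-linear forms. We prove by induction that $\pi_k\leqslant10k^2\kappa$ for $k\leqslant K$. This suffices, since $10K^2\kappa\leqslant\varepsilon$.

A constant is never mixed, so $\pi_0=0$. Let $k\geqslant1$. We may assume that $\Phi$ is generic, because a sufficiently small perturbation keeps it mixed on all products on which it was mixed. By the *$j$-th data* we mean the assignment for $X_j$ together with $x_j$.

*Failure of* (2). Fix $\xi$ with all $|\xi_{ja}|\leqslant1/k$. The linear form

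$$h_j=\Phi(x_1(\xi),\dots,x_{j-1}(\xi),\,\cdot\,,x_{j+1},\dots,x_k)$$

is independent of the $j$-th data. By Lemma 1, it crosses the frame of $x_j$ with probability at most $\kappa$. If it does not cross the frame, then

$$|h_j(x_j(\xi))|\leqslant(1+1/k)\,|h_j(x_j)|.$$

Chaining these inequalities, we get $|Q(\xi)|\leqslant3$ except with probability at most $k\kappa$. Apply this to the $k+1$ points $\xi=\lambda_i\zeta/k$ and average over $\zeta$. By Markov's inequality and Lemma 2, condition (2) fails with probability at most $2k(k+1)\kappa\leqslant4k^2\kappa$.

*A critical index.* Let $\Phi_{ja}$ be the $(k-1)$-linear form obtained by substituting $v_{ja}$ for the $j$-th argument. Let $E_j$ be the event that at least one of the following occurs:

(a) the form $\Phi(x_1,\dots,x_{j-1},\cdot\,,x_{j+1},\dots,x_k)$ crosses the frame of $x_j$;

(b) some $\Phi_{ja}$ is mixed on $\prod_{l\ne j}Y_l$.

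By independence, $\Pr(E_j)\leqslant\kappa+m\pi_{k-1}$.

Suppose $E_j$ does not occur. By genericity, all the forms $\Phi_{ja}$ then have one and the same sign throughout $\prod_{l\ne j}Y_l$. Every point of $Y_j$ is a positive combination of the $v_{ja}$, so $\Phi$ is not mixed. Thus, if $\Phi$ is mixed, every $E_j$ occurs.

Condition on the assignment for $X_j$, on the frame of $x_j$ and on all the other data. This determines $G_j$, $\Sigma_j$ and whether $E_j$ occurs, while $x_j$ has the distribution $\mu'$. Since $|\Sigma_j|\leqslant km^2/2$, inequality (1) bounds the conditional probability that $j$ is critical by

$$\frac{m^2}2\cdot\frac{km^2}2\cdot\frac{4L}{r}\leqslant\frac1{2km}.$$

*Conclusion.* If $\Phi$ is mixed, Lemma 3 shows that either (2) fails, or some $j$ is critical and $E_j$ occurs. Hence

$$\pi_k\leqslant4k^2\kappa+k\cdot\frac{\kappa+m\pi_{k-1}}{2km}\leqslant5k^2\kappa+\frac{\pi_{k-1}}2\leqslant10k^2\kappa.\qquad\square$$

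For vague matrices, Theorem 2 has the following consequence. Its bound involves neither the sizes of the entries nor any condition number.

**Corollary 2.** *Let $0<\varepsilon\leqslant1$. Let $A$ be an almost surely nonsingular random $m\times m$ matrix whose columns are independent and have finite supports. Each support can be partitioned into at most $2(10^5m^{23}/\varepsilon)^{m-1}$ parts so that the following holds with probability at least $1-\varepsilon$: the convex hulls $\mathcal A^j$ of the parts containing the columns of $A$ form a regular $V$-matrix.*

Proof. After a linear change of coordinates, no vector in the supports has last coordinate zero. Divide each vector by its last coordinate. Apply Theorem 2 to the image measures and the determinant, with $K=m$. By averaging, some outcome of the partitions has failure probability at most $\varepsilon$. Pull these partitions back, and split each part according to the sign of the last coordinate. □

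On this event, by [12, Theorem 1], the equations $\min\{a^Tz;\ a\in\mathcal A^j\}=c_j$, $j=1,\dots,m$, have a unique solution for every right-hand side.

## 4. Solving the IS-problem

We use the symmetric local lemma [1]. Suppose each of finitely many events has probability at most $p$ and is independent of the collection of all but at most $D-1$ of the others. If $epD\leqslant1$, then with positive probability none of the events occurs.

Proof of the lower bound in Theorem 1. Give each $X_i$ the uniform weights. Apply Theorem 2 with $K=m$ and $\varepsilon=1/(11mB)$, so that

$$N=(1.1\cdot10^6\,m^{24}B)^d.$$

We obtain independent random parts $Y_1,\dots,Y_n$. Each partition has at most $N$ parts, so the event

$$|Y_i|\geqslant|X_i|/(mN)\tag{6}$$

has probability at least $1-1/m$. Condition on (6) for all $i$. The sets $Y_i$ remain independent.

For each $m$-element set $J\subset\{1,\dots,n\}$, consider the event that the determinant is mixed on $\prod_{i\in J}Y_i$. Its conditional probability is at most $\varepsilon(1-1/m)^{-m}\leqslant4\varepsilon$. At most $mB$ sets of size $m$ intersect $J$, including $J$ itself. Since $4e\varepsilon mB=4e/11<1$, the local lemma gives an outcome in which none of these events occurs.

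By general position, the determinants do not vanish. So $Y_1,\dots,Y_n$ have the same-type property. Finally, $m\leqslant2^d$ gives

$$mN\leqslant(2.2\cdot10^6\,m^{24}B)^d\leqslant\bigl((2m)^{24}B\bigr)^d.\qquad\square$$

## 5. Upper bounds

**Lemma 4.** *Let $p_1,\dots,p_{n-1}\in\mathbb R^d$ be in general position. If the hyperplanes spanned by these points divide $\mathbb R^d$ into $Z$ open cells, then $c(n,d)\leqslant1/Z$. In particular, $c(n,d)\leqslant1/2$.*

Proof. Put $X_i=\{p_i\}$ for $i<n$. Let $X_n$ contain one point from each cell, chosen so that the union is in general position. Any two points of $X_n$ are separated by a hyperplane through $d$ of the points $p_i$. Hence $|Y_n|=1$. □

Note. The sets can be given equal sizes by replacing each $p_i$ with a sufficiently small cluster of $Z$ points. The example does use the freedom to choose different sets $X_i$. We make no claim of sharpness for the variant in which all the $Y_i$ are chosen from one common set.

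It remains to count the cells uniformly in $n$ and $d$. Put $\nu=n-1$ and assume $\nu\geqslant m$. For vectors $p_1,\dots,p_\nu\in\mathbb R^m$ and a $d$-element set $S\subset\{1,\dots,\nu\}$, let $h_S$ be the linear form $\det((p_i)_{i\in S},\cdot)$. The next fact is known in the theory of discriminantal arrangements and in coding theory (see [2], [6]).

**Lemma 5.** *There are vectors $p_1,\dots,p_\nu$, any $m$ of them linearly independent, such that $h_{S_1},\dots,h_{S_l}$ are linearly independent whenever*

$$\Bigl|\bigcap_{i\in J}S_i\Bigr|\leqslant m-|J|\quad\text{for all nonempty }J\subset\{1,\dots,l\}.\tag{7}$$

Proof. There are finitely many requirements and each is Zariski open. So it suffices to treat one sequence $S_1,\dots,S_l$ satisfying (7); necessarily $l\leqslant m$.

Take an $m\times\nu$ matrix whose $i$-th row, for $i\leqslant l$, vanishes on $S_i$, and whose other entries are algebraically independent. By (7) and Hall's theorem, every $m\times m$ submatrix has a nonzero term in its determinant. Hence every such submatrix is nonsingular. For the columns of this matrix, $h_{S_i}$ is a nonzero multiple of the $i$-th coordinate function. □

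Call a sequence $S_1,\dots,S_l$ of $d$-element sets *good* if $|\bigcap_{i\in J}S_i|\leqslant d-|J|$ whenever $|J|\geqslant2$. Put $f=\nu-d$.

**Lemma 6.** *There is an absolute constant $f_0$ with the following property. If $f\geqslant f_0$ and $l=d-\lfloor d/f\rfloor$, then at least half of the $B^l$ sequences are good.*

Proof. Choose the sets independently and uniformly. A violation with $|J|=j+1$ means that $j+1$ of the sets share $u=d-j$ elements. Here $1\leqslant j\leqslant l-1$, so $u\geqslant1$ and $u>d/f$. A random set contains $u$ given elements with probability

$$p=\prod_{i=j+1}^d(1+f/i)^{-1}.$$

Put $w=\min(j,u)$. The probability of a violation with this $j$ is at most

$$\binom d{j+1}\binom du p^j\leqslant(ed/w)^{3w}p^j.\tag{8}$$

We show that the right-hand side is at most $8^{-w}$.

(i) Let $j\leqslant u$, so that $w=j\leqslant d/2$. For $f\geqslant2^{22}$ we have $1+f/i\geqslant(1+1/i)^{22}$. Hence

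$$p\leqslant\Bigl(\frac{j+1}{d+1}\Bigr)^{22}\leqslant\Bigl(\frac jd\Bigr)^{11}\leqslant\frac18\Bigl(\frac{j}{ed}\Bigr)^3.$$

(ii) Let $j>u$, so that $w=u$ and $j>d/2$. Then $p^j\leqslant(1+f/d)^{-ud/2}$. Put $z=\min(f,d)$ and note that $z\geqslant d/u$. Since $(1+f/d)^d\geqslant\max(2^z,f)$, we get

$$(1+f/d)^{d/2}\geqslant(2^zf)^{1/4}\geqslant8(ez)^3\geqslant8(ed/u)^3.$$

The middle inequality holds for all $z\geqslant1$ once $f_0$ is large enough.

Each value of $w$ arises from at most two values of $j$. So the sum of the bounds (8) is at most $2\sum_{w\geqslant1}8^{-w}<1/2$. □

Proof of the upper bounds in Theorem 1. We have $B=\prod_{i=1}^f(d+i)/i\leqslant m^f$. If $f<f_0$, then $c(n,d)\leqslant1\leqslant m^{f_0d}B^{-d}$.

Let $f\geqslant f_0$. Take the vectors of Lemma 5 and the number $l\leqslant d$ of Lemma 6. If we append to a good sequence any $d$-element set $S$ not occurring in it, the resulting sequence satisfies (7). Hence $h_S$ does not vanish identically on the nonzero subspace $\bigcap_i\ker h_{S_i}$. This subspace therefore determines the good sequence up to order. We obtain at least $B^l/(2\,l!)$ different subspaces.

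Choose a linear form $\ell$ that vanishes at no $p_i$ and does not vanish identically on any of these subspaces. Rescale the $p_i$ into the affine space $\ell=1$, which we identify with $\mathbb R^d$. The resulting points are in general position. The arrangement of the hyperplanes they span has at least $B^l/(2\,l!)$ nonempty flats.

By Zaslavsky's theorem [17], the number of cells is the sum, over all nonempty flats, of the absolute values of the Möbius function. Each summand is at least one. Lemma 4 now gives

$$c(n,d)\leqslant2\,d!\,B^{\lfloor d/f\rfloor}B^{-d}\leqslant2\,d!\,m^dB^{-d}\leqslant m^{3d}B^{-d}.$$

If moreover $f>d$, then $\lfloor d/f\rfloor=0$. Both assertions follow with $C=f_0+3$. □

When $n$ is close to $d$, we need a different example. It also shows that a factor $d^{-\Omega(d)}$ in the lower bound is necessary for $n=d+1$. A bound of the same order in the exponent was obtained in [9] for Pach's selection theorem.

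**Proposition 1.** *For all $n>d\geqslant 1$, we have $c(n,d)\leqslant2m\,\omega_d$, where $\omega_d\leqslant(2\pi e/d)^{d/2}$ is the volume of the unit ball in $\mathbb R^d$.*

Proof. Since $c(n,d)$ does not increase with $n$, we may take $n=m$. Write $c=c(m,d)>0$. Let $X_1,\dots,X_m$ be large independent uniform samples from the unit ball. Empirical measures converge to the uniform measure uniformly over convex sets [13]. We therefore obtain affinely independent convex bodies $\mathcal P^1,\dots,\mathcal P^m$ in the ball, each of volume at least $(c-o(1))\omega_d$.

Let $b_j$ be the centroid of $\mathcal P^j$, and let $D_j$ be the polar of $\mathcal P^j-b_j$. The Blaschke–Santaló inequality [15] states that $\operatorname{vol}\mathcal P^j\cdot\operatorname{vol}D_j\leqslant\omega_d^2$. By Hadamard's inequality, the parallelepiped

$$U=\{u\in\mathbb R^d;\ |u^T(b_j-b_1)|\leqslant1,\ j=2,\dots,m\}$$

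has volume at least one.

Suppose some $u\in U$ lies outside all the sets $\pm D_j$. Then $u^T(x-b_j)$ takes a value above $1$ and a value below $-1$ on $\mathcal P^j$, for every $j$. So the hyperplane $u^T(x-b_1)=0$ meets all the bodies, which contradicts their independence. Hence the sets $\pm D_j$ cover $U$, and

$$1\leqslant2\sum_j\operatorname{vol}D_j\leqslant\frac{2m\,\omega_d}{c-o(1)}.\qquad\square$$

Proof of Corollary 1. Theorem 1 gives

$$\ln(1/c(n,d))=d\ln B+O(d\ln m)\tag{9}$$

with an absolute implied constant. This proves (i).

For (ii), let $f\geqslant1$ and put $g=\log_2(f+1)=\log_2(n-d)$. By convexity, $1+f/i\geqslant(1+1/i)^g$ for all $i\geqslant 1$. Hence

$$B=\prod_{i=1}^d(1+f/i)\geqslant m^g,$$

so the relative error in (9) is $O(1/g)$.

For (iii), Proposition 1 and the bound $c(n,d)\leqslant1/2$ show that $\ln(1/c(n,d))$ is at least a positive absolute multiple of $d\ln m$. Together with (9), this shows that it has the order of $d\ln(mB)$. It remains to note that $\max(m,B)\leqslant\binom nd\leqslant mB$. □
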